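# Optimal Randomized Learning of the Second-Moment Matrix of a Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth function on an open set $\mathbb D\subseteq\mathbb R^n$ with $\|\nabla f\|\le1$, and let $\mu$ be a probability measure on $\mathbb D$. Eftekhari, Wakin, Li and Constantine estimate $\Sigma=\int\nabla f\,\nabla f^*d\mu$ to Frobenius error $\delta$, plus a bias, from $\tilde O(n^2/\delta^2)$ values of $f$. Averaging finite-difference gradients takes $O(n/\delta^2)$ values. We show that, for every $\mu$, an order of
$$\delta^{-2}\Big(1+\sum_i\sqrt{\lambda_i}\Big)^2+n\Big(1+\sum_i\min(1,\lambda_i/\delta^2)\Big)$$
adaptively chosen values suffices, where the $\lambda_i$ are the eigenvalues of $\Sigma$. The algorithm knows nothing about them. For every prescribed decay of $\lambda_2,\dots,\lambda_n$, this count is minimax optimal up to a universal constant. A second algorithm is optimal in the spectral norm, up to logarithmic factors, when $\lambda_1$ is prescribed too.

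## 1. Introduction

Many functions in scientific computing have a large number of inputs and can be accessed only through costly evaluations. A common first step is to find the directions in which such a function varies. For an open set $\mathbb D\subseteq\mathbb R^n$ with a probability measure $\mu$, these directions are recorded by the *second-moment matrix* of $f:\mathbb D\to\mathbb R$,
$$\Sigma:=\int_{\mathbb D}\nabla f(x)\nabla f(x)^*\,\mu(dx).$$
Its leading eigenvectors span the *active subspaces* of $f$ [7]. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_n$ and put
$$S:=\sum_i\sqrt{\lambda_i},\qquad T_r:=\sum_{i>r}\lambda_i .$$
Eftekhari, Wakin, Li and Constantine [9] asked how to design query points for learning $\Sigma$ without structural assumptions. We pursue the optimal answer.

> **Objective:** *Learn $\Sigma$ from as few values of $f$ as possible, with no prior information about its spectrum.*

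### 1.1. Approach

Suppose for this overview that the gradient and Hessian of $f$ have norm at most one. The main theorem of [9] assumes that $\mu$ is locally nearly isotropic. With $M$ evaluations and finite differences of length at most $\epsilon$, it bounds the Frobenius error, up to logarithmic factors and constants depending on $\mu$, by
$$\mathrm B_{\mu,\epsilon}+\epsilon n^2+n/\sqrt M, \tag{1}$$
where $\mathrm B_{\mu,\epsilon}$ is a bias term. A stronger benchmark is the average of $M/(n+1)$ outer products of finite-difference gradients [7], whose error is of order $\epsilon\sqrt n+\sqrt{n/M}$.

Both methods spend equally on all directions. We first learn nested subspaces that capture increasing parts of $\Sigma$, computing a full gradient only at points that a cheap test finds informative. We then sample each direction at a rate suited to its energy. With $m$ proportional to $M/n$, the error is of order
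$$\epsilon\sqrt n+\frac{1+S}{\sqrt M}+\sqrt{\frac{T_m}{m}} . \tag{2}$$
Since $S\le\sqrt n$ and $T_m\le1$, this is never of larger order than the benchmark. The table gives the resulting number of evaluations for error $\delta$. Every entry in the last column is optimal up to a constant.

| Spectrum | [9], ignoring bias and logarithms | Finite differences | This paper |
|---|---|---|---|
| arbitrary | $n^2/\delta^2$ | $n/\delta^2$ | $n/\delta^2$ |
| rank at most $r$ | $n^2/\delta^2$ | $n/\delta^2$ | $r/\delta^2+n\min(r,\delta^{-2})$ |
| $\lambda_i\le i^{-a}$, fixed $a>2$ | $n^2/\delta^2$ | $n/\delta^2$ | $\delta^{-2}+n\min(n,\delta^{-2/a})$ |
| $\lambda_i\le2^{1-i}$ | $n^2/\delta^2$ | $n/\delta^2$ | $\delta^{-2}+n\min(n,\log\frac1\delta)$ |

### 1.2. Contribution and Organization

We replace (1) by (2), remove the assumption on $\mu$ and the term $\mathrm B_{\mu,\epsilon}$, and prove a matching lower bound for all adaptive randomized algorithms. We also treat two extensions proposed in [9], the spectral norm and vector-valued functions.

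Section 2 describes the algorithms and Section 3 states the guarantees. Section 4 discusses earlier work. The proofs are in Section 5 and the appendices.

## 2. Problem Statement and Approach

Let $n\ge2$, and let $f$ be twice differentiable with $\|\nabla f\|\le L$ and $\|\nabla^2f\|_2\le H$ on $\mathbb D$, where $L,H>0$. Here $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. An algorithm may sample from $\mu$ and evaluate $f$ anywhere in $\mathbb D$, and its cost is the number of evaluations.

Write $g=\nabla f(x)$. For $x\sim\mu$,
$$\mathbb E\big[\|g\|^2gg^*\big]\preceq L^2\Sigma,\qquad \mathbb E\|g\|^2\le L^2. \tag{3}$$

**Probes.** Fix $\epsilon>0$ and set $\eta=\epsilon H/2$ and $\epsilon_x=\min(\epsilon,\operatorname{dist}(x,\mathbb D^c)/2)$. The *probe* at $x$ along $v$ is
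$$\partial_v(x):=\|v\|\,\frac{f(x+\epsilon_xv/\|v\|)-f(x)}{\epsilon_x},\qquad\partial_0(x):=0 .$$
It costs at most two evaluations, and Taylor's theorem gives
$$|\partial_v(x)-v^*g|\le\eta\|v\|. \tag{4}$$
For an orthogonal projection $P$, let $\tilde g_P=\sum_i\partial_{u_i}(x)u_i$, where $\{u_i\}$ is an orthonormal basis of the range of $P$. Then $\|\tilde g_P-Pg\|\le\sqrt n\,\eta$. We write $\tilde g$ when $P=I$.

**Scores.** For a symmetric matrix $G$ and an integer $p$, the *$(G,p)$-score* of $x$ is
$$q:=\frac1p\sum_{i=1}^p\Big(|\partial_{G\gamma_i}(x)|+\eta\max(1,\|G\|_2)\|\gamma_i\|\Big)^2,$$
where the $\gamma_i$ are fresh standard Gaussian vectors. It is almost surely positive. For $x\sim\mu$, (4) and rotation invariance give
$$q\ge\chi\|Gg\|^2,\qquad \mathbb Eq\le2\operatorname{tr}(G\Sigma G)+8n\eta^2\max(1,\|G\|_2^2), \tag{5}$$
where $p\chi$ has the $\chi^2_p$ distribution and is independent of $x$.

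> **Algorithm 1 (Frobenius norm).**
>
> **Input:** an integer $m\ge1$, the step $\epsilon$ and the bound $H$.
>
> **Output:** an estimate $\widehat\Sigma$.
>
> **Body:** Set $k=\min(m,n)$, $J=\lceil\log_2k\rceil$ and $V_0=\{0\}$. Let $Q_j$ denote the orthogonal projection onto $V_j^\perp$.
>
> *Stage 1.* For $j=0,\dots,J+1$:
>
> 1. Draw $B_j=n2^j$ points from $\mu$ and compute their $(Q_j,3)$-scores. Let $\bar q_j$ be the mean score. If $j=J+1$, go to Stage 2.
> 2. Let $s_j=48\cdot2^j$ if $j<J$, and $s_J=n$. Resample $y_1,\dots,y_{s_j}$ independently from these points, with probabilities proportional to the scores. Put $\omega_l=(\bar q_j/(s_jq(y_l)))^{1/2}$.
> 3. If $j<J$, form $V_{j+1}$ by adjoining all the vectors $\tilde g(y_l)$ to $V_j$.
> 4. If $j=J$, draw standard Gaussian vectors $\gamma_1,\dots,\gamma_{2k+1}$ and form $Y=[\omega_l\,\partial_{Q_J\gamma_i}(y_l)]_{i,l}$. Let the columns of $W$ be an orthonormal basis of its row space. Obtain weights $c_l$ from $W$ by Lemma 5.2. Form $V_{J+1}$ by adjoining to $V_J$ those $\tilde g(y_l)$ with $c_l>0$.
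>
> *Stage 2.* Put $V_{J+2}=\mathbb R^n$. Choose an orthonormal basis $u_1,\dots,u_n$ whose $j$th block spans $V_{j+1}\cap V_j^\perp$, for $0\le j\le J+1$. Let $d_j$ be the size of this block. For nonempty blocks set
> $$N_j=m+\Big\lfloor\frac{nm}{D}\sqrt{\bar q_j/d_j}\Big\rfloor,\qquad D=\sum_j\sqrt{d_j\bar q_j}.$$
> Draw fresh points $x_1,x_2,\dots$ from $\mu$. Probe each $u_i$ in block $j$ at the first $N_j$ of them. For $u_i$ in block $j$ and $u_{i'}$ in block $j'$, let $u_i^*\widehat\Sigma u_{i'}$ be the mean of $\partial_{u_i}(x_t)\partial_{u_{i'}}(x_t)$ over $t\le\min(N_j,N_{j'})$.

Steps 1, 3 and 4 use at most $24nk$, $96nk$ and $15nk$ probes in total, and Stage 2 uses at most $2nm$. Algorithm 1 therefore makes at most $300nm$ evaluations.

The second algorithm is stated for $L=1$ and a tolerance $\delta\le1/2$. Put $\Lambda=\log(2n/\delta)$, and let $C_1,C_2$ be large universal constants. The routine $\operatorname{Est}(A,t,P,\alpha)$ draws $B=\lceil C_1\Lambda/(t\alpha^2)\rceil$ points from $\mu$ and computes their $(A^{-1/2},\lceil C_2\Lambda\rceil)$-scores. It keeps each point independently with probability $a=\min(1,tq)$ and returns $B^{-1}\sum_{\rm kept}a^{-1}\tilde g_P\tilde g_P^*$. It aborts if $A$ is not positive definite.

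> **Algorithm 2 (Spectral norm).**
>
> **Input:** the tolerance $\delta$, the step $\epsilon$ and the bound $H$.
>
> **Output:** an estimate $\widehat\Sigma$.
>
> **Body:** Put $t_j=2^{-j}$ and $A_0=I$.
>
> 1. Compute $A_j=t_jI+\operatorname{Est}(A_{j-1},t_j,I,1/2)$ for $j=1,2,\dots$, up to the first index $J$ with $t_J\|A_J\|_2\le\delta^2$.
> 2. For $0\le j\le J$, let $P_j$ project onto the eigenvectors of $A_J$ with eigenvalue greater than $4t_j$.
> 3. Compute $\Sigma_j=\operatorname{Est}(A_j,t_j,P_j,\sqrt{t_J/t_j})$ for $1\le j\le J$. Return $\widehat\Sigma=\sum_{j=1}^J(\Sigma_j-P_{j-1}\Sigma_jP_{j-1})$.

## 3. Theoretical Guarantees

### 3.1. Decay of the Spectrum

To state optimality, we rescale so that $L=1$ and group problems by their spectra. An *envelope* is a sequence $1\ge\ell_1\ge\dots\ge\ell_n\ge0$ with $\sum_{i\ge2}\ell_i\le1$. Since $\operatorname{tr}\Sigma\le1$, every spectrum is itself an envelope.

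Let $\mathcal F_\ell$ be the class of problems $(\mathbb D,\mu,f)$ as in Section 2, with $L=1$ and $H>0$ fixed, such that $\lambda_i\le\ell_i$ for all $i$. Define
$$\Phi_\ell(\delta):=\frac{\ell_1}{\delta^2}\Big(1+\sum_i\sqrt{\ell_i}\Big)^2+n\sum_i\min\Big(1,\frac{\ell_1\ell_i}{\delta^2}\Big).$$
Let $M_F(\ell,\delta)$ be the least budget with which some algorithm attains Frobenius error at most $\delta$, with probability at least $2/3$, on every problem in $\mathcal F_\ell$. Define $M_2(\ell,\delta)$ likewise for the spectral norm. The choice $\ell_1=1$ leaves $\lambda_1$ unconstrained.

### 3.2. Performance of the Algorithms

**Theorem 3.1 (Bias).** *For every $\mu$ and $m$, the output of Algorithm 1 satisfies*
$$\|\mathbb E\widehat\Sigma-\Sigma\|_F\le\sqrt n\,\epsilon HL+n\epsilon^2H^2/4 .$$

The next theorem is our main result.

**Theorem 3.2 (Finite-sample bound).** *Let $\mu$ be any probability measure on $\mathbb D$, let $m\ge1$, and let $\sqrt n\,\epsilon H\le L$. Algorithm 1 makes at most $300nm$ evaluations, and*
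$$\big(\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\big)^{1/2}\lesssim\frac{L(L+S)}{\sqrt{nm}}+L\sqrt{\frac{T_m}{m}}+\sqrt n\,\epsilon HL .$$

**Remark 1 (Discussion).**

- If $\Sigma$ has rank $r$ and $M\ge300nr$, the error is $O(L^2\sqrt{r/M})$ for small $\epsilon$. No lower bound on $\lambda_r$ is needed.
- The main theorem of [9] concerns the empirical matrix of a fixed point cloud. That case is covered by taking $\mu$ uniform on the cloud.
- Failure probability $\beta$ costs a factor $O(\log(1/\beta))$ in evaluations, by (T4) in Appendix A.

**Remark 2 (Vector-valued functions).** The proofs of Theorems 3.1 and 3.2 use $f$ only through (3) and (4). Let $F$ be vector-valued with Jacobian $F'$. Attach an independent vector $\xi$ of random signs to each point drawn from $\mu$, and probe $\xi^*F$ there. Then $g=F'^*\xi$ has second moment $\int F'^*F'\,d\mu$. Since $\mathbb E(a^*\xi)^2(b^*\xi)^2\le3\|a\|^2\|b\|^2$, condition (3) holds with $L^2=3\sup\|F'\|_F^2$. Both theorems therefore extend to this matrix, with $H$ a bound on the Hessians of all $\xi^*F$.

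**Theorem 3.3 (Spectral norm).** *There are universal constants $c,C>0$ with the following property. Consider a problem in $\mathcal F_\ell$, and let $0<\delta\le\ell_1/2$ and $\epsilon H\le(\delta/n)^C$. Run Algorithm 2 with tolerance $c\delta/\log(2n/\delta)$. With probability at least $0.9$, it makes $O(\Phi_\ell(\delta)\log^5(2n/\delta))$ evaluations and $\|\widehat\Sigma-\Sigma\|_2\le\delta$.*

### 3.3. Optimality

**Theorem 3.4 (Lower bound).** *For every envelope $\ell$, every $H>0$ and $0<\delta\le10^{-5}\ell_1$,*
$$M_2(\ell,\delta)\gtrsim\Phi_\ell(\delta).$$
*This holds with $\mathbb D=\mathbb R^n$ and a known measure $\mu$ that is uniform on a finite union of balls. If $\ell_1=1$, an algorithm whose query points do not depend on the values of $f$ also needs $\Omega(n/\delta)$ evaluations.*

**Corollary 3.5 (Query complexity).** *Let $0<\delta\le10^{-5}\ell_1$. Then*
$$\Phi_\ell(\delta)\lesssim M_2(\ell,\delta)\lesssim\Phi_\ell(\delta)\log^5(2n/\delta).$$
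*If $\ell_1=1$, then $M_F(\ell,\delta)\asymp M_2(\ell,\delta)\asymp\Phi_\ell(\delta)$, and Algorithm 1 attains this order.*

**Remark 3 (Sampling strategy).** The design in [9] is nonadaptive, whereas Algorithm 1 works in $O(\log n)$ adaptive rounds. Adaptivity is necessary. For $\ell=(1,0,\dots,0)$, $\delta=n^{-1/2}$ and large $n$, Algorithm 1 uses $O(n)$ evaluations, while every nonadaptive design needs $\Omega(n^{3/2})$.

**Remark 4 (Possible improvements).** The measure in Theorem 3.4 depends on $\ell$, $\delta$ and $H$, and a particular measure may allow faster rates. We have not determined $M_F$ for $\ell_1\ll1$, nor optimized the logarithms in Theorem 3.3. As in [9], evaluations are noiseless.

## 4. Related Work

Monte Carlo estimation of $\Sigma$ from gradients is analyzed in [7, 14, 15]. For $L=1$, the bounds of [14, 15] give spectral error $\delta\le\lambda_1$ from $\tilde O(\lambda_1/\delta^2)$ gradients, that is, from $\tilde O(n\lambda_1/\delta^2)$ function values. Together with the benchmark in Section 1.1, these are the best general guarantees we know. One always has $\Phi_\ell(\delta)\lesssim n\ell_1/\delta^2$. The multifidelity method of [15] saves more when a cheap surrogate of $f$ is supplied. Gradient sketching is studied in [6], and the recovery of exact ridge functions in [10, 20]. We know of no earlier bound of the form (2), nor of a matching lower bound.

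In compressive covariance estimation, each sample is seen through a fixed number of linear measurements [1]. Adaptive measurements for the leading eigenvector are studied in [18]. Pavez and Ortega [16] sample coordinates at rates proportional to $\sqrt{\Sigma_{ii}}$ in a fixed basis. Our Stage 2 is a nested form of this allocation, as in multilevel Monte Carlo [11]. A fixed basis gains nothing when the diagonal of $\Sigma$ is flat, so the main task is to learn a basis within the same budget.

We borrow several ideas from randomized linear algebra. Sampling by residual norms is due to Deshpande, Rademacher, Vempala and Wang [8]. Step 4 combines the Gaussian range finder [13] with sparsification [3], following the approach of Boutsidis, Drineas and Magdon-Ismail [4]. Lemma 5.2 is the randomized barrier method of Dolbeault and Chkifa [5, Algorithm 4.1]. Step 1 of Algorithm 2 follows ridge leverage score sampling with a decreasing ridge, as in [17].

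The lower bound uses the van Trees inequality [12]. Combining it with a bound on the Fisher information of a transcript is an idea from distributed estimation [2].

## 5. Theory

### 5.1. Proof of Theorem 3.1

Condition on Stage 1, and form $\tilde g$ in the basis $\{u_i\}$. Each entry of $\widehat\Sigma$ in this basis is a sample mean, so the conditional expectation of $\widehat\Sigma$ is $\mathbb E_x\tilde g\tilde g^*$. By (3) and (4),
$$\|\mathbb E_x\tilde g\tilde g^*-\Sigma\|_F\le2L\sqrt n\,\eta+n\eta^2. \tag{6}$$
Averaging over Stage 1 proves the theorem. ∎

### 5.2. Proof of Theorem 3.2

Let $\tau_j=\operatorname{tr}(Q_j\Sigma)$ be the energy outside $V_j$, and put
$$R:=L+S+\sqrt{nT_k}+n\sqrt k\,\eta .$$
The proof has three parts.

- Step 3 ensures that $\sum_{j\le J}\sqrt{2^j\mathbb E\tau_j}\lesssim R$.
- Step 4 lowers the bound on the residual from order $R^2/k$ to order $R^2/n$, using only $O(k)$ further gradients.
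- These two estimates control the variance in Stage 2.

Let $Z_j$ be the matrix with columns $\omega_lQ_jg(y_l)$ from round $j$. The following lemma is proved in Appendix B.

**Lemma 5.1.** *For $j\le J$, the expectation of $Z_jZ_j^*$ given the earlier rounds is $Q_j\Sigma Q_j$, and that of $\sum_l\omega_l^2$ is $1$. Moreover, for every integer $r\ge1$,*
$$\mathbb E\tau_{j+1}\le2\,\mathbb E\|Q_{j+1}Z_j\|_F^2+4T_r+\frac{4rL^2}{B_j}+\frac{12r}{s_j}\big(\mathbb E\tau_j+4n\eta^2\big).$$

For $j<J$, every $\tilde g(y_l)$ lies in $V_{j+1}$, so $\mathbb E\|Q_{j+1}Z_j\|_F^2\le n\eta^2$. Taking $r=2^j$ gives
$$\mathbb E\tau_{j+1}\le\tfrac14\mathbb E\tau_j+4T_{2^j}+4L^2/n+3n\eta^2 .$$
Hence $a_j=\sqrt{2^j\mathbb E\tau_j}$ satisfies $a_0\le L$ and
$$a_{j+1}\le a_j/\sqrt2+3\cdot2^{j/2}\big(\sqrt{T_{2^j}}+L/\sqrt n+\sqrt n\,\eta\big).$$
Set $\lambda_i=0$ for $i>n$. Since $T_{2^j}\le\sum_{l\ge j}2^l\lambda_{2^l}$,
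$$\sum_{j\ge0}\sqrt{2^jT_{2^j}}\le\sum_{l\ge0}\sqrt{2^l\lambda_{2^l}}\sum_{j\le l}2^{j/2}\lesssim\sum_{l\ge0}2^l\sqrt{\lambda_{2^l}}\le2S .$$
Summing the recursion and using $2^J<2k\le2n$, we obtain
$$\sum_{j\le J}\sqrt{2^j\mathbb E\tau_j}\lesssim R . \tag{7}$$

Round $J$ requires two more lemmas, proved in Appendices C and D.

**Lemma 5.2 ([3, 5]).** *Let $W\in\mathbb R^{n\times d}$ have orthonormal columns. One can generate random weights $c_1,\dots,c_n\ge0$, at most $4d$ of them nonzero, such that $W^*\operatorname{diag}(c)W\succeq I$ always and $\mathbb Ec_l\le4$ for all $l$.*

**Lemma 5.3.** *In round $J$, $\mathbb E\|Q_{J+1}Z_J\|_F^2\lesssim T_k+nk\eta^2$.*

Lemma 5.1 with $j=J$ and $r=k$, together with Lemma 5.3 and (7), yields
$$n\,\mathbb E\tau_{J+1}\lesssim nT_k+n^2k\eta^2+L^2+k\,\mathbb E\tau_J\lesssim R^2. \tag{8}$$
We have $d_j\le48\cdot2^j$ for $j\le J$ and $d_{J+1}\le n$. Also $\mathbb E\bar q_j\le2\mathbb E\tau_j+8n\eta^2$ by (5). Minkowski's inequality with (7) and (8) therefore gives
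$$\mathbb ED^2\lesssim R^2. \tag{9}$$

Now condition on Stage 1. By (3), (4) and $n\eta^2\le L^2$,
$$\mathbb E_x\|\tilde g\|^2(u_i^*\tilde g)^2\le4\,\mathbb E_x(\|g\|^2+n\eta^2)\big((u_i^*g)^2+\eta^2\big)\le8L^2(u_i^*\Sigma u_i+\eta^2).$$
Sum the variances of the entries of $\widehat\Sigma$, using $1/\min(N_j,N_{j'})\le1/N_j+1/N_{j'}$. The sum of $u_i^*\Sigma u_i$ over block $j$ is at most $\tau_j$. Hence the total conditional variance is at most
$$16L^2\Big(\sum_{j:\,d_j>0}\frac{\tau_j}{N_j}+n\eta^2\Big). \tag{10}$$
When $\bar q_j\ge\tau_j/2$ we use $N_j\ge(nm/D)\sqrt{\bar q_j/d_j}$, and otherwise we use $N_j\ge m$. This gives
$$\sum_{j:\,d_j>0}\frac{\tau_j}{N_j}\le\frac{2D^2}{nm}+\frac1m\sum_j\tau_j\mathbf 1\{\bar q_j<\tau_j/2\}.$$

Given the earlier rounds, $\bar q_j$ is at least the mean of $B_j$ independent copies of $\chi\|Q_jg\|^2$. This variable has mean $\tau_j$, and by (3) its second moment is at most $\frac53L^2\tau_j$. Chebyshev's inequality gives
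$$\mathbb E\big[\tau_j\mathbf 1\{\bar q_j<\tau_j/2\}\big]\le7L^2/B_j .$$
Since $\sum_j1/B_j\le2/n$, it follows from (6), (9) and (10) that
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\lesssim\frac{L^2R^2}{nm}+L^2n\eta^2 .$$
As $T_k=T_m$ and $k\le m$, this is the claimed bound. ∎

### 5.3. Proof of Theorem 3.3

We first analyze Algorithm 2 with tolerance $\delta$. Put $d(t)=\sum_i\min(1,\lambda_i/t)$ and note that $d(t)\le S/\sqrt t$. The following lemma is proved in Appendix E.

**Lemma 5.4.** *Let $t,\alpha\in[\delta^2/8,1]$ and $\frac14(\Sigma+tI)\preceq A\preceq4(\Sigma+tI)$. Let $\eta\le(\delta/n)^C$ for a large universal $C$. With probability at least $1-\delta/100$,*
$$\pm\big(\operatorname{Est}(A,t,P,\alpha)-P\Sigma P\big)\preceq\alpha P(\Sigma+tI)P .$$
*The expected number of probes is $O\big(\Lambda\alpha^{-2}(\Lambda/t+d(t)\operatorname{rank}P)\big)$.*

**Validity of the calls.** As long as no call fails, induction gives
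$$\tfrac12(\Sigma+t_jI)\preceq A_j\preceq2(\Sigma+t_jI). \tag{11}$$
The call producing $A_j$ is made only if $\delta^2<t_{j-1}\|A_{j-1}\|_2\le4t_j(\ell_1+2t_j)$. Since $\delta\le\ell_1$, this forces $t_j\ge t_*:=\delta^2/(8\ell_1)$. Thus Lemma 5.4 applies to every call up to the first failure, and there are at most $2\log_2(8/\delta^2)$ such calls. All succeed with probability at least $0.95$.

**Cost.** By (11), the $i$th eigenvalue of $A_J$ exceeds $4t_j$ only if $\lambda_i>t_j$. Hence $P_0=0$ and $\operatorname{rank}P_j\le d(t_j)$. A call in Step 1 has expected cost $O(\Lambda^2(1/t_*+nd(t_*)))$. A call in Step 3 has expected cost $O(\Lambda^2(1+S^2)/t_*)$. Both are $O(\Lambda^2\Phi_\ell(\delta))$. By Markov's inequality, with probability at least $0.9$ all calls succeed and the total cost is $O(\Lambda^3\Phi_\ell(\delta))$.

**Error.** Suppose all calls succeed, and put $E_j=\Sigma_j-P_j\Sigma P_j$. The projections $P_j$ are nested, so
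$$\widehat\Sigma-\Sigma=\sum_{j=1}^J(E_j-P_{j-1}E_jP_{j-1})-(\Sigma-P_J\Sigma P_J).$$
For symmetric $E$ and an orthogonal projection $P$ we have $\|E-PEP\|_2\le2\|E(I-P)\|_2$. Also, $\pm E\preceq G$ implies $|u^*Ev|^2\le(u^*Gu)(v^*Gv)$.

By (11), $v^*\Sigma v\le8t_j\|v\|^2$ on $\ker P_j$. If $P_j\neq0$, then $t_j<\lambda_1$, and $P_j$ maps $\ker P_{j-1}$ into itself. Therefore
$$\|E_j(I-P_{j-1})\|_2^2\le\frac{t_J}{t_j}\cdot2\lambda_1\cdot17t_j=34\lambda_1t_J,\qquad\|\Sigma(I-P_J)\|_2^2\le8\lambda_1t_J .$$
The stopping rule and (11) give $\lambda_1t_J\le2\delta^2$. Hence $\|\widehat\Sigma-\Sigma\|_2\lesssim J\delta\lesssim\delta\log(2/\delta)$.

Replacing $\delta$ by $c\delta/\Lambda$ makes the error at most $\delta$ and multiplies $\Phi_\ell$ by $O(\Lambda^2)$. ∎

### 5.4. Proof of Theorem 3.4

By (T4) and $\Phi_\ell(3\delta)\ge\Phi_\ell(\delta)/9$, we may assume that the algorithm succeeds with probability $0.999$ and that $\delta\le3\cdot10^{-5}\ell_1$. Let $M$ be its budget, and put
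$$\sigma=\sqrt{\ell_1},\qquad\rho=\delta/\sigma,\qquad\Delta=21\rho\le\sigma/4,\qquad c=10^{-3}.$$
We reduce evaluations to linear measurements and then prove four bounds on $M$.

**Reduction.** Take a smooth $\varphi$ with $\varphi(r)=r$ on $[0,1]$, $\varphi=0$ on $[3,\infty)$ and $|\varphi'|\le1$. The Jacobian of $\psi(y)=\varphi(\|y\|)y/\|y\|$ has eigenvalues $\varphi'(\|y\|)$ and $\varphi(\|y\|)/\|y\|$, so its norm is at most one.

Given positive weights $w_1,\dots,w_N$ with sum one, choose radii with $r_t^n$ proportional to $w_t$. Choose centers $x_t$ so that the balls $B(x_t,3r_t)$ are disjoint. Let $\mu$ be uniform on $\bigcup_tB(x_t,r_t)$. For vectors $g_t\in\mathbb R^n$, set
$$f(x)=\sum_tr_t\,g_t^*\psi\big((x-x_t)/r_t\big).$$
Then $\Sigma=\sum_tw_tg_tg_t^*$, and each evaluation reveals one linear measurement of one $g_t$. If all $\|g_t\|\le1$, then $\|\nabla f\|\le1$, and $\|\nabla^2f\|_2\le H$ once the radii are large.

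When $g_t=(\sigma/2,b_t)$ with $b_t\in\mathbb R^{n-1}$, the first column of a successful output determines $\bar b=\sum_tw_tb_t$ within $2\rho$.

**(a) $M\gtrsim\rho^{-2}$.** Take equal weights and $g_t=(\xi_t,0)$. The $\xi_t$ are independent Bernoulli variables whose common mean is either $\ell_1/2$ or $\ell_1/2+5\delta$. For large $N$, their average is within $\delta$ of the mean with probability $0.999$. The problem is then in $\mathcal F_\ell$, and a successful output identifies the mean. The two laws of the transcript have Kullback–Leibler divergence at most $100M\rho^2$, so Pinsker's inequality gives the claim.

**(b) $M\gtrsim n$.** Take $N=1$, $d=n-1$ and $b_1=c\sigma z/\sqrt d$ with $z\sim N(0,I_d)$. The problem is in $\mathcal F_\ell$ with probability at least $1-4c^2$. After at most $d/2$ adaptive measurements, $z$ is still standard Gaussian on a subspace of dimension at least $d/2$. By (T1), any estimate of $b_1$ then errs by at least $c\sigma/2>2\rho$ with probability at least $1/12$. Hence $M>d/2$.

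For the nonadaptive claim, let $\sigma=1$ and take $N=\lfloor c/(8\delta)\rfloor$ equal weights. Give one uniformly random ball the gradient just described, and give the others gradient zero. If $M\le Nd/4$, that gradient is measured at most $d/2$ times with probability at least $1/2$. The error in $\Sigma$ is thus at least $c/(4N)>\delta$ with probability at least $1/24$. Hence $M\gtrsim n/\delta$.

The remaining two bounds use the following lemma, proved in Appendix F.

**Lemma 5.5.** *Let $A=\operatorname{diag}(a_1,\dots,a_d)\succ0$, $s=\operatorname{tr}A$ and $\alpha_i=\Delta/\sqrt{sa_i}$. Draw the coordinates of $\theta$ independently, with densities $\alpha_i^{-1}\cos^2(\pi\theta_i/(2\alpha_i))$ on $[-\alpha_i,\alpha_i]$, so that $\|A\theta\|\le\Delta$. Let $\mathcal K\subseteq\mathbb R^d$ have $N(\theta,I)$-measure at least $1/2$ for all such $\theta$. Given $\theta$, draw $z_1,\dots,z_N$ independently from $N(\theta,I)$ conditioned on $\mathcal K$. Then every estimator based on $M\le s^2/\Delta^2$ adaptive measurements of the form $v^*z_t$ satisfies*
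$$\Pr\big[\|A(\hat\theta-\theta)\|>\Delta/7\big]\ge1/200 .$$

We take $b_t=Az_t$, padded with zeros, and write $e_t=A(z_t-\theta)$. Suppose that, with probability at least $0.999$,
$$\max_t\|g_t\|\le1,\qquad\lambda_i\Big(\sum_tw_te_te_t^*\Big)\le\frac{\ell_{i+1}}{16}\ \ (i\le d),\qquad\|\bar b-A\theta\|\le\rho . \tag{12}$$
The matrix with columns $\sqrt{w_t}g_t$ is the sum of the matrix with columns $\sqrt{w_t}(0,e_t)$ and a rank-one matrix of norm at most $3\sigma/4$. By Weyl's inequalities for singular values, (12) places the problem in $\mathcal F_\ell$. The algorithm then finds $A\theta$ within $3\rho=\Delta/7$ with probability at least $0.998$. Lemma 5.5 forces $M>s^2/\Delta^2$. We verify (12) in two settings.

**(c) $M\gtrsim\rho^{-2}(\sum_{i\in\mathcal I}\sqrt{\ell_i})^2$, where $\mathcal I=\{i\ge2:c\sqrt{\ell_i}\ge\Delta\}$.** Assume $d=|\mathcal I|\ge1$. Take $a_i=c\sqrt{\ell_{i+1}}$, equal weights, and $\mathcal K=\{z:\|Az\|\le1/2\}$. Then $\|g_t\|\le1$ and $|\theta_i|\le\Delta/a_i\le1$. For $z\sim N(\theta,I)$, Markov's inequality gives $p:=\Pr[z\notin\mathcal K]\le8c^2$.

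The set $\mathcal K$ is invariant under sign changes of coordinates, and $\mathbb Ez_i^4\le10$. Therefore
$$|\mathbb Ez_i\mathbf 1_{\mathcal K^c}|=|\mathbb Ez_i\tanh(\theta_iz_i)\mathbf 1_{\mathcal K^c}|\le|\theta_i|\sqrt{10p},$$
and so
$$|\mathbb E[z_i\mid\mathcal K]-\theta_i|\le|\theta_i|\frac{p+\sqrt{10p}}{1-p}\le\frac{|\theta_i|}{100}.$$
Given $\theta$, it follows that $\|\mathbb Ee_t\|\le\Delta/100<\rho$. Also $\mathbb Ee_te_t^*\preceq A^2/(1-p)$. The law of large numbers gives (12) for large $N$.

**(d) $M\gtrsim n\sum_{i\ge2}\min(1,\ell_i/\rho^2)$.** Put $d=n-1$, $\nu_t=\min(\ell_{t+1},\rho^2)$ and $T=\sum_t\nu_t\le1$, and assume $T>0$. Use the weights $w_t=\nu_t/T$, dropping those that vanish. Take $\mathcal K=\mathbb R^d$ and $A=c\sqrt{T/d}\,I$, so that $s^2=c^2Td$.

By (T2), the Gaussian matrix with columns $z_t-\theta$ has norm at most $10\sqrt d$ with probability at least $1-e^{-32}$. In that case $\|e_t\|\le10c$ and $\lambda_i(\sum_tw_te_te_t^*)\le100c^2\nu_i$. Moreover,
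$$\mathbb E\|\bar b-A\theta\|^2=c^2T\sum_tw_t^2\le c^2\rho^2 .$$
Markov's inequality completes the verification of (12).

**Conclusion.** For $i\ge2$ outside $\mathcal I$ we have $\ell_i\lesssim\rho^2$. By Cauchy–Schwarz,
$$\rho^{-2}\Big(\sum_{i\ge2,\ i\notin\mathcal I}\sqrt{\ell_i}\Big)^2\lesssim n\sum_{i\ge2}\min(1,\ell_i/\rho^2).$$
So $\Phi_\ell(\delta)$ is at most a constant times the largest of the bounds (a)–(d). ∎

### 5.5. Proof of Corollary 3.5

The first claim combines Theorems 3.3 and 3.4.

Let $\ell_1=1$ and $m=\lceil C\Phi_\ell(\delta)/n\rceil$ with $C\ge1$. Since $\Phi_\ell(\delta)\ge n$, Algorithm 1 costs $O(C\Phi_\ell(\delta))$. At most $m$ of the $\ell_i$ exceed $\delta^2$, so
$$T_m\le\sum_i\min(\delta^2,\ell_i)\le m\delta^2/C .$$
Also $(1+S)^2/(nm)\le\delta^2/C$. For large $C$ and small $\epsilon$, Theorem 3.2 and Markov's inequality give $M_2\le M_F\lesssim\Phi_\ell(\delta)$. ∎

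The last two rows of the table follow directly. For rank at most $r$, including $r=n$, the upper bound follows from Theorem 3.2 with $S^2\le r$. The lower bound follows from the envelope with $\ell_1=1$, $\ell_2=\dots=\ell_r=1/r$ and all other entries zero.

## Appendix A. Toolbox

**(T1)** We have $\mathbb E[1/\chi_3^2]=1$, $\mathbb E(\chi_3^2)^2=15$ and $\Pr[\chi_p^2<p/2]\le e^{-p/16}$. For $z\sim N(0,I_p)$ and fixed $a$, the inequalities of Anderson and Paley–Zygmund give $\Pr[\|z-a\|^2\ge p/2]\ge1/12$.

**(T2)** Let $\Gamma$ be a standard Gaussian matrix [13, Section 10.1]. For fixed $A$ and $B$, $\mathbb E\|A\Gamma B\|_F^2=\|A\|_F^2\|B\|_F^2$. If $\Gamma$ is $(2k+1)\times k$, then $\mathbb E\|\Gamma^\dagger\|_F^2=1$. If both dimensions are at most $d$, then $\Pr[\|\Gamma\|_2>2\sqrt d+u]\le e^{-u^2/2}$.

**(T3)** Let $X_1,\dots,X_B$ be i.i.d. positive semidefinite $n\times n$ matrices with $\|X_i\|_2\le b$ and $\|\mathbb EX_i\|_2\le4$. For $u\le1$, the matrix Bernstein inequality [19] gives
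$$\Pr\Big[\Big\|\frac1B\sum_iX_i-\mathbb EX_1\Big\|_2>u\Big]\le2n\,e^{-Bu^2/(9b)} .$$

**(T4)** Suppose each of $O(\log(1/\beta))$ independent estimates is within $\delta$ of the target with probability at least $2/3$. Select one whose median distance to all the estimates is smallest. By Hoeffding's inequality and the triangle inequality, it is within $3\delta$ of the target with probability at least $1-\beta$.

## Appendix B. Proof of Lemma 5.1

Condition on the earlier rounds and drop the index $j$. Let $h_t=Qg(x_t)$ and $q_t$, for $t\le B$, be the residuals and scores of the points drawn in Step 1. Put
$$K=Q\Sigma Q,\qquad\bar K=\frac1B\sum_th_th_t^*,\qquad\hat K=ZZ^* .$$
Index $t$ is resampled with probability $q_t/(B\bar q)$. Given the points and scores, $\hat K$ therefore has mean $\bar K$, and each $\omega_l^2$ has mean $1/s$. This proves the first two claims.

Let $w$ be a unit eigenvector of $K$ with eigenvalue $\kappa$. Adding the variances of the two sampling steps and using (3),
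$$\mathbb E\|(\hat K-K)w\|^2\le\frac{L^2\kappa}{B}+\frac1s\,\mathbb E\Big[\frac{\bar q}{q_1}\|h_1\|^2(h_1^*w)^2\Big].$$
Write $\bar q/q_1=1/B+\sum_{t\ge2}q_t/(Bq_1)$. By (5) and (T1), $\mathbb E[\|h_1\|^2/q_1\mid x_1]\le3$ and $\mathbb Eq_t\le2\tau+8n\eta^2$. Independence of the points gives
$$\mathbb E\|(\hat K-K)w\|^2\le\beta\kappa,\qquad\beta:=\frac{2L^2}B+\frac{6\tau+24n\eta^2}{s}.$$

Let $E=\hat K^{1/2}-K^{1/2}$. Since $(\hat K-K)w=(\hat K^{1/2}+\sqrt\kappa I)Ew$, we have $\mathbb E\|Ew\|^2\le\beta$ if $\kappa>0$. In all cases, $\mathbb E\|Ew\|^2\le\mathbb Ew^*\hat Kw+\kappa=2\kappa$. The $i$th eigenvalue of $K$ is at most $\lambda_i$, so
$$\mathbb E\|E\|_F^2\le r\beta+2T_r .$$
Finally, $Q_{j+1}Q=Q_{j+1}$ implies
$$\tau_{j+1}=\|Q_{j+1}K^{1/2}\|_F^2\le2\|Q_{j+1}Z\|_F^2+2\|E\|_F^2 .$$
Taking expectations completes the proof. ∎

## Appendix C. Proof of Lemma 5.2

We recall the argument of [3, 5]. Assume $d\ge1$, and let $w_l^*$ be the rows of $W$. Starting from $A=dI$, we maintain $A\succ0$ with $\operatorname{tr}A^{-1}=1$. In particular $A\succeq I$. In each step put
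$$A'=A-\tfrac12I,\qquad\phi=\operatorname{tr}A'^{-1}-1>0,\qquad p_l=w_l^*\big(A'^{-2}/\phi-A'^{-1}\big)w_l .$$
The eigenvalues $x_i$ of $A^{-1}$ and $y_i$ of $A'^{-1}$ satisfy $y_i-x_i=x_iy_i/2$. Thus $\sum_ix_iy_i=2\phi$. Since $\sum_ix_i=1$, Jensen's inequality gives
$$\sum_iy_i^2=\sum_ix_iy_i+\tfrac12\sum_ix_iy_i^2\ge2\phi+2\phi^2 .$$
Therefore $\sum_lp_l\ge1+\phi\ge1$.

Choose $l$ with probability proportional to $\max(p_l,0)$. Replace $A$ by $A'+w_lw_l^*/p_l$, and add $1/(dp_l)$ to $c_l$, which starts at zero. The Sherman–Morrison formula shows that $\operatorname{tr}A^{-1}=1$ again. The expected increase of each $c_l$ is at most $1/d$.

After $4d$ steps, $\mathbb Ec_l\le4$ and $0\prec A=d\,(W^*\operatorname{diag}(c)W-I)$. ∎

## Appendix D. Proof of Lemma 5.3

Condition on the rounds before $J$ and write $Z=Z_J$. Let $\Gamma$ have rows $\gamma_i^*$. By (4), $Y=\Gamma Z+E$ with $\|E\|_F\le\eta\|\Gamma\|_F\|\omega\|$.

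Let $U$ contain $k$ leading eigenvectors of $Q_J\Sigma Q_J$, and put
$$Z'=(I-UU^*)Z,\qquad\Omega=(\Gamma U)^\dagger,\qquad F=Z(I-WW^*).$$
Lemma 5.1 gives $\mathbb E\|Z'\|_F^2\le T_k$. The rows of $U\Omega Y$ lie in the row space of $Y$, so
$$\|F\|_F\le\|Z-U\Omega Y\|_F\le\|Z'\|_F+\|\Omega\Gamma Z'\|_F+\eta\|\Omega\|_F\|\Gamma\|_F\|\omega\| .$$
The matrices $\Gamma U$, $\Gamma(I-UU^*)$ and $Z$ are independent. Hence (T2) gives $\mathbb E\|\Omega\Gamma Z'\|_F^2\le T_k$.

The product $\|\Omega\|_F\|\Gamma\|_F$ depends only on $\Gamma/\|\Gamma\|_F$, so it is independent of $\|\Gamma\|_F$. By (T2) and Jensen's inequality,
$$\mathbb E\|\Omega\|_F^2\|\Gamma\|_F^2=\frac{\mathbb E\|\Omega\|_F^2}{\mathbb E\|\Gamma\|_F^{-2}}\le(2k+1)n .$$
Since $\omega$ is independent of $\Gamma$ and $\mathbb E\|\omega\|^2=1$, we obtain $\mathbb E\|F\|_F^2\lesssim T_k+nk\eta^2$.

Let $C=\operatorname{diag}(c)$ and $Q'=Q_{J+1}$. From $W^*CW\succeq I$,
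$$\|Q'Z\|_F\le\|F\|_F+\|Q'ZWW^*C^{1/2}\|_F\le\|F\|_F+\|FC^{1/2}\|_F+\|Q'ZC^{1/2}\|_F .$$
If $c_l>0$, then $\tilde g(y_l)\in V_{J+1}$. Thus $\|Q'ZC^{1/2}\|_F^2\le n\eta^2\sum_lc_l\omega_l^2$. Given everything that precedes the choice of the weights, $\mathbb Ec_l\le4$. Hence $\mathbb E\|Q'Z\|_F^2\lesssim\mathbb E\|F\|_F^2+n\eta^2$. ∎

## Appendix E. Proof of Lemma 5.4

Put $G=A^{-1/2}$, so that $\|G\|_2^2\le4/t$. Let $\omega=1/a$ for a kept point and $\omega=0$ otherwise. Given the point and its Gaussian vectors, $\omega$ has mean one.

Since $\log B\lesssim\Lambda$, (T1) shows that all $B$ variables $\chi$ in (5) are at least $1/2$, except with probability $\delta/300$. Condition on this event. The matrices $X=\omega\,Ggg^*G$ remain i.i.d., and each point still has law $\mu$. They satisfy
$$\mathbb EX=G\Sigma G\preceq4I,\qquad\|X\|_2\le\|Gg\|^2\max\big(1,1/(tq)\big)\le4/t .$$
By (T3) with $u=\alpha/8$, except with probability $\delta/300$,
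$$\pm\Big(\frac1B\sum\omega gg^*-\Sigma\Big)\preceq\frac\alpha8A\preceq\frac\alpha2(\Sigma+tI).$$
Multiply by $P$ on both sides. Replacing $Pg$ by $\tilde g_P$ changes the average by a matrix supported on the range of $P$, of norm at most $3\sqrt n\,\eta B^{-1}\sum\omega$. By Markov's inequality and the bound on $\eta$, this norm is at most $\alpha t/2$, except with probability $\delta/300$. This proves the first claim.

The scores cost $O(B\Lambda)$ probes. By (5), the expected number of kept points is at most $Bt\,\mathbb Eq\le8Bt\,d(t)+32Bn\eta^2$. Each costs $\operatorname{rank}P$ probes, and $n^2\eta^2\le1$. This gives the stated cost. ∎

## Appendix F. Proof of Lemma 5.5

By conditioning on its internal randomness, we may take the estimator to be deterministic. Let $\mathcal T$ be its transcript. Fix $\theta$ and put $Y_t=\mathbb E[z_t\mid\mathcal T]-\mathbb Ez_t$. We first show that
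$$\mathbb E\Big\|\sum_tY_t\Big\|^2\le12M. \tag{13}$$

Given the earlier answers, each answer is a function of a single $z_t$. By induction, the $z_t$ are conditionally independent given $\mathcal T$. Let $z_{-t}$ denote all the vectors other than $z_t$. Then $\mathbb E[z_t\mid\mathcal T]=\mathbb E[z_t\mid\mathcal T,z_{-t}]$, and so $\mathbb E[Y_t\mid z_{-t}]=0$. For $t'\ne t$ it follows that
$$\mathbb E\langle Y_t,Y_{t'}\rangle=\mathbb E\langle Y_t,z_{t'}-\mathbb Ez_{t'}\rangle=0 .$$
It thus suffices to prove $\mathbb E\|Y_t\|^2\le12\,\mathbb Em_t$, where $m_t$ is the number of measurements of $z_t$.

Condition on $z_{-t}$. This determines whether $m_t=0$, in which case $Y_t=0$. Suppose $m_t\ge1$. Write $z_t-\theta=\zeta^\parallel+\zeta^\perp$, where $\zeta^\parallel$ is the projection onto the span of the measured directions. It is a function of $\mathcal T$, so
$$\mathbb E\|Y_t\|^2\le\mathbb E\|\zeta^\parallel\|^2+\mathbb E\big\|\mathbb E[\zeta^\perp\mid\mathcal T]\big\|^2 .$$
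Let $\mathbb E_0$ refer to the unconditioned law $z_t\sim N(\theta,I)$. Then $\mathbb E\le2\mathbb E_0$ on nonnegative variables. We bound the two terms in turn.

- Orthonormalize the measured directions in order and complete them to a basis. Under $\mathbb E_0$, the coordinates $\zeta_1,\dots,\zeta_d$ of $z_t-\theta$ in this basis are independent standard Gaussians. Put $U=\max_{0\le j\le d}\sum_{i\le j}(\zeta_i^2-2)$, so that $\|\zeta^\parallel\|^2\le2m_t+U$. Since $\mathbb E_0e^{(\zeta_i^2-2)/4}=\sqrt{2/e}<1$, the maximal inequality for supermartingales gives $\Pr_0[U>u]\le e^{-u/4}$. Hence $\mathbb E\|\zeta^\parallel\|^2\le2\mathbb Em_t+8$.

- Let $p=\Pr_0[z_t\in\mathcal K\mid\mathcal T]$. Then $\mathbb E[\zeta^\perp\mid\mathcal T]=\mathbb E_0[\zeta^\perp\mathbf 1_{\mathcal K}\mid\mathcal T]/p$. Under $\mathbb E_0$ and given $\mathcal T$, the vector $\zeta^\perp$ is standard Gaussian on the unmeasured subspace. Cauchy–Schwarz along each unit direction gives $\|\mathbb E[\zeta^\perp\mid\mathcal T]\|^2\le1/p$. Finally, $\mathbb E[1/p]\le2\,\mathbb E_0[\mathbf 1_{\mathcal K}/p]\le2$.

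The sum is at most $2\mathbb Em_t+10\le12\,\mathbb Em_t$, which proves (13).

Now let $\theta$ be random, and denote its density by $\varpi$. Clip $\hat\theta$ to the box $\prod_i[-\alpha_i,\alpha_i]$. This does not increase the error, and it makes the error at most $2\Delta$.

The gradient in $\theta$ of the log-density of $(z_t)_t$ is $\sum_t(z_t-\mathbb E[z_t\mid\theta])$. Its conditional mean given $(\theta,\mathcal T)$ is $\sum_tY_t$. Since $\varpi$ vanishes on the boundary of the box, integration by parts in each $\theta_i$ gives
$$s=\mathbb E\Big\langle A(\hat\theta-\theta),\ \nabla\log\varpi(\theta)+\sum_tY_t\Big\rangle .$$
We have $\mathbb E[Y_t\mid\theta]=0$ and $\mathbb E\|\nabla\log\varpi\|^2=\pi^2\sum_i\alpha_i^{-2}=\pi^2s^2/\Delta^2$. By Cauchy–Schwarz and (13),
$$\mathbb E\|A(\hat\theta-\theta)\|^2\ge\frac{s^2}{\pi^2s^2/\Delta^2+12M}\ge\frac{\Delta^2}{22}.$$
As the error is at most $2\Delta$, it exceeds $\Delta/7$ with probability at least $\frac14\big(\frac1{22}-\frac1{49}\big)>\frac1{200}$. ∎
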